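# The Limits of the Fixed-Point Property in Ordinal Bargaining

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Zhang (2008) proposed a logic-based ordinal solution to bilateral bargaining and proved that, for logically closed demand sets, its outcome is a fixed point of mutual belief revision. We ask how much of this property any solution can retain without closure. Call an outcome *fair* if it preserves the core of the game and the shared demands. We construct finite games in which both players can keep all but one of their demands, yet every fixed point gives everything to one player and nothing to the other. We then characterize the demand sets with a non-tautological top level that admit a fair fixed point against every opponent: prioritized base revision must agree with "when in doubt throw it out" revision on all inputs consistent with that level. For $n\ge3$ independent, equally ranked demands below one top demand, the smallest two-level reformulation that meets this condition and preserves the top level and the revision function has exactly $2^n-\binom{n}{\lfloor n/2\rfloor}+n$ demands. Finally, deciding whether a finite game has a fair fixed point is $\Sigma_3^P$-complete, and recognizing Zhang and Zhang's solution is $D_2^P$-complete. The last result closes the complexity gap left open in their paper.

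## 1. Introduction

In the classical model of two-person bargaining, no ordinal solution is strongly individually rational (Shapley, 1969). Zhang and Zhang (2008) avoid this obstacle by describing each player by a ranked set of propositional demands. Their solution $F$ preserves the *core*, which consists of as many top levels of the two rankings as can be granted together with the shared demands.

The property that gives their paper its title treats agreement as mutual persuasion (Zhang, Foo, Meyer, & Kwok, 2004). Suppose that player $i$ has demands $X_i$ and retains $S_i\subseteq X_i$. Each player revises her demands by what the other retains, using prioritized base revision $\otimes$. The outcome is a *fixed point* if the agreement is exactly what the two revised positions have in common:

$$Cn(S_1\cup S_2)=(X_1\otimes S_2)\cap(X_2\otimes S_1).\tag{1}$$

Theorem 2 of Zhang and Zhang states that $F$ satisfies (1) when both demand sets are logically closed. However, their examples and complexity results concern finite sets, and they point out that closure sacrifices desirable features of the model. One would therefore like a solution, $F$ or some other, that satisfies (1) on finite games. The following example shows the difficulty.

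**Example 1** *Each of two players has a list of $n\ge3$ items. She demands each item on the condition that her opponent does not obtain his entire list. Her ranking is strict, except that the last two items are tied.*

The conflict disappears if each player gives up one item. But a player who must give up one of two tied items concludes, on revision, only that she obtains exactly one of them. No subset of her demands says this. We shall see that, as a result, the only fixed points are the two dictatorial outcomes.

Call an outcome *fair* if, like $F$, it preserves the core and the shared demands. We prove the following results.

1. No fair solution has the fixed-point property on all finite games. Three demands per player suffice to show this, and three are necessary (Theorem 1 and Corollary 2).
2. A demand set with a non-tautological top level admits a fair fixed point against every opponent if and only if it is *articulate*. This means that every revision by an input consistent with the top level is axiomatized by the input and a subset of the demands (Theorem 2).
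3. Making a demand set articulate while preserving its top level and its revision function can require exponentially many demands. For $n\ge3$ independent tied demands below one top demand, we find the exact minimum over two-level reformulations (Theorem 3).
4. Deciding whether a finite game has a fair fixed point is $\Sigma_3^P$-complete (Theorem 4).
5. Deciding whether a given outcome of a finite game equals $F(G)$ is $D_2^P$-complete, even without ties (Theorem 5). Zhang and Zhang proved DP-hardness and membership in $\Delta_3^P$, and asked how to close the gap.

Section 2 recalls the model and describes its fixed points. Section 3 analyzes Example 1. Section 4 contains the characterization and the size bound, and Section 5 the complexity results. We discuss related work in Section 6 and conclude in Section 7.

## 2. The Bargaining Model

The definitions of demand sets, revision, deals, the core and $F$ are those of Zhang and Zhang (2008).

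### 2.1 Preliminaries

Every set of sentences considered uses finitely many propositional variables. The closure operator $Cn$ is taken in a finite language containing all the variables at hand. Enlarging that language affects none of the equalities below.

A *demand set* is a consistent set $X$ of sentences with a total preorder $\succeq$ that satisfies, for sentences of $X$,

**(LC)** if $\varphi_1,\dots,\varphi_r\vdash\psi$, then $\psi\succeq\varphi_k$ for some $k$.

Its indifference classes, from the highest down, are its *levels* $X^1,X^2,\dots$. There are finitely many, because equivalent demands are tied. We write $X^{\le k}$ for the union of the first $k$ levels and $X(w)$ for the set of demands true under a valuation $w$.

### 2.2 Prioritized Base Revision

Let $Y$ be consistent. Go through the levels of $X$ in order, each time adding a maximal subset of the level that preserves consistency with $Y$. We call the possible results the *best replies* to $Y$, and denote their family by $X\Downarrow Y$. Equivalently, $H\subseteq X$ is a best reply if

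**(R)** $H\cup Y$ is consistent, and $\{\psi\in H:\psi\succeq\varphi\}\cup\{\varphi\}\cup Y$ is inconsistent for each $\varphi\in X\setminus H$.

Define

$$X\otimes Y=\bigcap_{H\in X\Downarrow Y}Cn(H\cup Y),\qquad K_X(Y)=\bigcap_{H\in X\Downarrow Y}H.$$

The first is prioritized base revision (Nebel, 1992). The weaker theory $Cn(K_X(Y)\cup Y)$ is the prioritized form of "when in doubt throw it out", or WIDTIO, revision (Winslett, 1990).

**Lemma 1** *Let $Y$ be consistent.*

1. *The family $X\Downarrow Y$ is finite and non-empty. If $H$ belongs to it, then $X(w)=H$ for every model $w$ of $H\cup Y$. In particular, $H$ contains every demand entailed by $H\cup Y$.*
2. *If $X^{\le k}\cup Y$ is consistent, every best reply contains $X^{\le k}$.*
3. *If $H\in X\Downarrow Y$, $Y'$ entails $Y$, and $H\cup Y'$ is consistent, then $H\in X\Downarrow Y'$.*

**Proof:** Non-emptiness and part 2 follow from the level-by-level construction. By (R), no model of $H\cup Y$ satisfies a demand outside $H$. This gives the rest of part 1, since there are finitely many valuations. For part 3, the inconsistencies required by (R) persist when $Y$ is strengthened. ¶

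It follows that

$$w\models X\otimes Y\quad\text{iff}\quad w\models Y\text{ and }X(w)\in X\Downarrow Y,\tag{2}$$

and that $K_X(Y)$ is the set of demands true in all models of $X\otimes Y$.

### 2.3 Bargaining Games and the Solution

A *game* is a pair $G=(X_1,X_2)$ of demand sets. It is *finite* if both sets are. We write $C=X_1\cap X_2$, $K_i=K_{X_i}$, and $-i$ for the opponent of $i$. A *profile* is a pair $(S_1,S_2)$ with $S_i\subseteq X_i$. The *utility* of player $i$ is the number of consecutive top levels contained in $S_i$.

A *deal* is a profile $(D_1,D_2)$ with $C\subseteq D_i$ and $D_i\in X_i\Downarrow D_{-i}$ for $i=1,2$. Let $\pi$ be the largest $k\ge0$ such that $X_1^{\le k}\cup X_2^{\le k}\cup C$ is consistent, with $\pi=\infty$ if $X_1\cup X_2$ is consistent. The *core* is $(\Phi_1,\Phi_2)=(X_1^{\le\pi},X_2^{\le\pi})$. This is the form given in Lemma 2 of Zhang and Zhang.

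A *best deal* is a deal containing the core. The solution $F(G)$ is the componentwise intersection of the best deals.

### 2.4 Fixed Points

**Definition 1** *A profile $(S_1,S_2)$ is a fixed point if it satisfies (1). It is fair if $\Phi_i\cup C\subseteq S_i$ for $i=1,2$.*

Every fixed point is consistent, because the right-hand side of (1) is. Fairness is a weak requirement, since it leaves open how conflicts below the core are settled. The profile $F(G)$ is always fair.

Call two finite consistent sets $X_1,X_2$ *separated* if they are disjoint and every consistent subset of $X_1\cup X_2$ is exactly the set of demands true under some valuation. In that case no member of $X_i$ follows from the other members, so every total preorder satisfies LC.

**Lemma 2** *A profile $(S_1,S_2)$ is a fixed point if and only if*

**(F1)** *$S_i\subseteq K_i(S_{-i})$ for $i=1,2$; and*

**(F2)** *every model of $S_1\cup S_2$ satisfies a member of $X_1\Downarrow S_2$ or of $X_2\Downarrow S_1$.*

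*If the demand sets are separated, (F2) may be replaced by*

**(F3)** *$X_i\Downarrow S_{-i}=\{S_i\}$ for at least one $i$.*

**Proof:** The models of the right-hand side of (1) are the models of the sets $H\cup S_{-i}$, where $i\in\{1,2\}$ and $H\in X_i\Downarrow S_{-i}$. They include all models of $S_1\cup S_2$ exactly when (F2) holds. They all satisfy $S_1\cup S_2$ exactly when each $H\cup S_{-i}$ entails $S_i$. By Lemma 1(1), this is (F1).

Clearly (F3) implies (F2). Conversely, assume (F1), (F2) and separation. By (F1), $S_1\cup S_2$ is consistent, so it has a model that falsifies all other demands. Applying (F2) to this model gives an $i$ and a best reply $H\subseteq S_i$. By (F1), $H=S_i$ and every best reply contains $H$. No best reply properly contains another, so (F3) holds. ¶

## 3. Games with Only Dictatorial Fixed Points

We now formalize Example 1. For $n\ge3$ and $1\le j\le n$, let

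$$a_j=p_j\wedge\neg(q_1\wedge\dots\wedge q_n),\qquad b_j=q_j\wedge\neg(p_1\wedge\dots\wedge p_n).$$

Let $G_n$ be the game with rankings

$$a_1\succ\dots\succ a_{n-2}\succ a_{n-1}\approx a_n,\qquad b_1\succ\dots\succ b_{n-2}\succ b_{n-1}\approx b_n.$$

**Theorem 1** *The core of $G_n$ contains $n-2$ demands of each player, and every best deal contains $n-1$. The only fixed points of $G_n$ are $(X_1,\emptyset)$ and $(\emptyset,X_2)$.*

**Proof:** A profile is inconsistent if $S_i=X_i$ and $S_{-i}\neq\emptyset$ for some $i$. For any other profile, make $p_j$ true exactly when $a_j\in S_1$, and $q_j$ true exactly when $b_j\in S_2$. This valuation satisfies precisely the demands in $S_1\cup S_2$. Hence the demand sets are consistent and separated, and $\pi=n-2$. Moreover,

$$X_1\Downarrow S_2=\begin{cases}\{X_1\}&\text{if }S_2=\emptyset,\\ \{\emptyset\}&\text{if }S_2=X_2,\\ \{X_1\setminus\{a_{n-1}\},\ X_1\setminus\{a_n\}\}&\text{otherwise,}\end{cases}$$

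and symmetrically for player 2.

Both parts of a best deal are non-empty, hence both are proper subsets, and the third case applies. Condition (F3) can hold only in the first two cases, which give the two stated profiles. Both also satisfy (F1). ¶

**Corollary 1** *No function assigns a fair fixed point to every finite game. Any function that assigns a fixed point to every finite game gives one player utility $0$ in $G_n$, although both can simultaneously have utility $n-2$ out of a possible $n-1$.*

Exchanging each $p_j$ with $q_j$ maps $G_n$ to itself with the players interchanged. So such a function cannot treat the players symmetrically either.

## 4. Existence of Fair Fixed Points

Some assumption must therefore take the place of logical closure. We first find the weakest assumption that can be placed on one player alone, and then measure its cost.

### 4.1 Articulate Demand Sets

**Definition 2** *A demand set $X$ is articulate if $X\otimes Y=Cn(K_X(Y)\cup Y)$ for every $Y$ consistent with $X^1$.*

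The inclusion from right to left always holds. Thus the condition says that every model of $K_X(Y)\cup Y$ satisfies some best reply. In the next theorem the opponent may use variables that do not occur in $X$.

**Theorem 2** *Let $X$ be a demand set whose top level contains a non-tautology. The following are equivalent.*

1. *Every game $(X,X_2)$ has a fair fixed point.*
2. *Every game $(X,X_2)$ with $|X_2|=3$ has a fair fixed point.*
3. *$X$ is articulate.*

*The implication from 3 to 1 needs no assumption on the top level.*

**Proof:** Statement 1 trivially implies statement 2.

*3 implies 1.* Put $X_1=X$. If $\pi=0$, the profile $(X_1,C)$ is fair. It satisfies (F1) and (F2), because $X_1\Downarrow C=\{X_1\}$ and, by Lemma 1(1), $C\subseteq K_2(X_1)$.

If $\pi\ge1$, put
$$S_2=\Phi_2\cup C,\qquad S_1=K_1(S_2).$$
Since $\Phi_1\cup S_2$ is consistent and $C\subseteq S_2$, Lemma 1 gives $\Phi_1\cup C\subseteq S_1$. So the profile is fair. Since $\Phi_2\cup S_1$ is consistent and $C\subseteq S_1$, the same lemma gives $S_2\subseteq K_2(S_1)$. This proves (F1). Finally, $S_2$ is consistent with $X^1$, so $X_1\otimes S_2=Cn(S_1\cup S_2)$. This proves (F2).

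*2 implies 3.* Suppose that $X$ is not articulate. Choose $Y$ consistent with $X^1$, and a model $w$ of $K_X(Y)\cup Y$ that satisfies no best reply to $Y$. Let the sentences $\tau$ and $\eta$ axiomatize $X^1$ and $Y$. With new variables $r_0,r_1,r_2$, put

$$\rho=r_0\wedge\big(\tau\to(\eta\wedge\neg(r_1\wedge r_2))\big),$$

and give player 2 the ranking $\rho\succ r_1\approx r_2$. Since $\tau$ can be false, these three sentences can take any combination of truth values. So they form a demand set. They are jointly inconsistent with $X^1$, whereas $\rho$ alone is not. Hence $C=\emptyset$ and the core is $(X^1,\{\rho\})$.

Let $(S_1,S_2)$ be a fair fixed point. Then $S_1\cup\{\rho\}$ is consistent and $S_1\vdash\tau$. So the best replies to $S_1$ are $\{\rho,r_1\}$ and $\{\rho,r_2\}$, and (F1) gives $S_2=\{\rho\}$.

All best replies of $X$ to $\{\rho\}$ or to $Y$ contain $X^1$. A subset of $X$ containing $X^1$ is consistent with $\rho$ exactly when it is consistent with $Y$. By (R), $X\Downarrow\{\rho\}=X\Downarrow Y$, and so (F1) gives $S_1\subseteq K_X(Y)$.

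Extend $w$ by making $r_0$ true and $r_1,r_2$ false. The result satisfies $S_1\cup S_2$ but no best reply of either player. This contradicts (F2). ¶

Call a finite set of sentences *independent* if its members can take every combination of truth values.

**Corollary 2**

1. *A demand set with no ties below its top level is articulate.*
2. *A demand set closed under disjunction is articulate.*
3. *An independent demand set with a tie below its top level is not articulate.*

**Proof:** In case 1, every input consistent with the top level has a unique best reply.

In case 2, suppose that $w$ falsifies some $\varphi_H\in H$ for every $H\in X\Downarrow Y$. The disjunction of the finitely many $\varphi_H$ is a demand. By Lemma 1(1) it lies in every best reply. Hence $w$ falsifies a member of $K_X(Y)$.

In case 3, let $a,b$ be tied below the top level, and put $Y=(X\setminus\{a,b\})\cup\{\neg(a\wedge b)\}$. The best replies are $X\setminus\{a\}$ and $X\setminus\{b\}$. A valuation $w$ with $X(w)=X\setminus\{a,b\}$ satisfies $K_X(Y)\cup Y$ but neither reply. ¶

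Thus a fair fixed point exists as soon as one of the two demand sets is closed under disjunction, although that fixed point need not be $F(G)$. Also, a player with at most two demands falls under case 1. So $G_3$ has the fewest demands of any game without a fair fixed point.

### 4.2 The Size of an Articulate Demand Set

A player can become articulate by breaking her ties, but this changes her preferences. Suppose instead that she only restates them. Consider the demand set

$$B_n:\qquad t\succ p_1\approx\dots\approx p_n,$$

where $t,p_1,\dots,p_n$ are distinct variables. A *reformulation* of $B_n$ is a demand set $X$, possibly with further variables, such that $X^1$ is equivalent to $t$ and $X\otimes Y=B_n\otimes Y$ for all consistent $Y$. By Theorem 2, a reformulation admits a fair fixed point against every opponent exactly when it is articulate.

**Theorem 3** *Let $n\ge3$. The minimum number of demands in an articulate two-level reformulation of $B_n$ is*

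$$2^n-\binom{n}{\lfloor n/2\rfloor}+n.$$

*An articulate reformulation with any number of levels has at least $\binom{n-1}{\lfloor (n-1)/2\rfloor}$ demands.*

The lower bounds place no limit on the length of a demand. Write $[n]=\{1,\dots,n\}$ and $m=\lfloor n/2\rfloor$. We shall use the following theorem of de Bruijn, Tengbergen and Kruyswijk (1951): the subsets of $[n]$ can be partitioned into $\binom nm$ chains in which consecutive sets differ by one element.

**Proof:** For $I\subseteq[n]$, let $w_I$ make $t$ and the $p_j$ with $j\in I$ true, and all other variables false. We say that a sentence is *true at $I$* if $w_I$ satisfies it.

*Lower bounds.* Let $X$ be an articulate reformulation. Given a non-empty family $\mathcal Y$ of subsets of $[n]$, let $Y$ have exactly the models $w_I$ with $I\in\mathcal Y$. The models of $X\otimes Y=B_n\otimes Y$ correspond to the inclusion-maximal members of $\mathcal Y$. Definition 2 therefore gives:

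$(*)$ If $I\in\mathcal Y$ is not maximal, some demand is false at $I$ and true at every maximal member of $\mathcal Y$.

Let $\mathcal M$ consist of the subsets of $[n-1]$ of size $\lfloor(n-1)/2\rfloor$. For $I\in\mathcal M$, apply $(*)$ to $\mathcal M\cup\{I\cup\{n\}\}$. This yields a demand false at $I$ and true at all other members of $\mathcal M$. Hence $|X|\ge|\mathcal M|$, which is the second claim.

Now assume that $X$ has two levels. For the inputs above, $X\otimes Y$ selects the models $w$ of $Y$ for which $X(w)$ is maximal. Taking $\mathcal Y=\{I,J\}$, we obtain

$$X(w_I)\subsetneq X(w_J)\quad\text{iff}\quad I\subsetneq J.\tag{3}$$

In particular, a demand false at $I$ is false at all subsets of $I$. For a demand $\varphi$, put
$$Z(\varphi)=\{k\in[n]:\varphi\text{ is false at }\{k\}\}.$$

Call $(I,J)$ a *step* if $I\subset J\subsetneq[n]$ and $|J|=|I|+1$. Apply $(*)$ to the family consisting of $I$, $J$ and the singletons $\{k\}$ with $k\notin J$. We obtain a demand $\varphi_{I,J}$ that is false at $I$, true at $J$, and true at these singletons. Thus $I\subseteq Z(\varphi_{I,J})\subseteq J$.

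It follows that $Z(\varphi_{I,J})$ equals $I$ if the demand is false at $Z(\varphi_{I,J})$, and equals $J$ otherwise. Consequently, two steps with the same demand share their first component or their second component.

The chain partition contains $2^n-\binom nm$ consecutive pairs. Their first components are distinct, and so are their second components. At most one ends in $[n]$, and all the others are steps. This accounts for at least $2^n-\binom nm-1$ distinct demands.

Next, fix $i$ and put $N=[n]\setminus\{i\}$. We claim that $X(w_{\{i\}})\not\subseteq X(w_N)$. A proper inclusion contradicts (3). If the sets were equal, take $j\ne i$. Since $n\ge3$, we have $\{j\}\subsetneq N$, so $X(w_{\{j\}})\subsetneq X(w_{\{i\}})$. This again contradicts (3).

So some demand $\psi_i$ is true at $\{i\}$ and false at $N$. It has $Z(\psi_i)=N$, so the $\psi_i$ are distinct. If $\psi_i=\varphi_{I,J}$, then $I=N$, which is impossible in a step. This gives $n$ further demands.

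Finally, the top level contains a demand, which is true at every $I$ and so has not been counted. The total is at least $2^n-\binom nm+n$.

*Upper bound.* For proper subsets $I,J$ of $[n]$ with $J\neq\emptyset$, define

$$\delta_I=\bigvee_{k\notin I}p_k,\qquad \lambda_J=\delta_J\vee\bigwedge_{k\in J}p_k.$$

Write $P(w)=\{k:w\models p_k\}$. Then $w$ falsifies $\delta_I$ exactly when $P(w)\subseteq I$, and it falsifies $\lambda_J$ exactly when $P(w)\subsetneq J$. Let $X^1=\{t\}$ and

$$X^2=\{\delta_I:|I|<m\text{ or }|I|=n-1\}\ \cup\ \{\lambda_J:m<|J|\le n-1\}.$$

Then $X$ has the stated size and is consistent. It satisfies LC because no member of $X^2$ follows from $t$.

The members of $X^2$ are monotone in the $p_k$ and include every $p_k$. Hence $X^2(w)\subseteq X^2(w')$ if and only if $P(w)\subseteq P(w')$. It follows that $X$ and $B_n$ have the same revision function.

To see that $X$ is articulate, let $Y$ be consistent with $t$. Let $\mathcal A$ be the family of maximal sets $P(v)$, where $v$ ranges over the models of $Y\cup\{t\}$. Let $w$ satisfy $K_X(Y)\cup Y$, so that $w\models t$. We must show that $I=P(w)$ belongs to $\mathcal A$.

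If it does not, some $J\supset I$ with $|J|=|I|+1$ is contained in a member of $\mathcal A$. Since $\mathcal A$ is an antichain, none of its members is a proper subset of $J$. So $\delta_I$, and $\lambda_J$ when it is defined, are true in all models of $X\otimes Y$ and false under $w$.

If $|I|<m$ or $|I|=n-1$, then $\delta_I\in X$. Otherwise $\lambda_J\in X$. In both cases $w$ falsifies a member of $K_X(Y)$, a contradiction. ¶

The same argument shows that $t$, followed by all $2^n-1$ non-empty disjunctions of the $p_k$, is an articulate reformulation. By Theorem 3, no two-level reformulation saves more than an $O(1/\sqrt n)$ fraction of these demands while remaining articulate.

## 5. Computational Complexity

In this section all demand sets are finite and are given as lists of levels. The class $D_2^P$ consists of the intersections of a language in $\Sigma_2^P$ with a language in $\Pi_2^P$. The class DP is defined in the same way from NP and coNP. A demand is *Horn* if it is a conjunction of Horn clauses.

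We use the standard complete problems (Stockmeyer, 1976; Wrathall, 1976). Truth of $\exists x\forall y\exists z\,\theta$ is $\Sigma_3^P$-complete, and truth of $\forall y\exists z\,\theta$ is $\Pi_2^P$-complete. For $\sigma$ in disjunctive normal form, truth of $\exists x\forall y\,\sigma$ is $\Sigma_2^P$-complete and truth of $\forall y\,\sigma$ is coNP-complete.

Our reductions need individually consistent demand sets that satisfy LC. The following construction supplies them. Start with two ranked lists of arbitrary sentences, called *contents*. Replace each entry $\chi$ of player $i$ by the demand

$$e\wedge g_i\wedge(g_{-i}\to\chi),$$

where $g_1,g_2$ are new variables and $e$ is a new variable private to that entry. We call the result the *guarded game* of the lists, and name its demands by their contents.

**Lemma 3** *In a guarded game the demand sets are consistent and separated. A profile with both parts non-empty is consistent if and only if its contents are. If the contents are Horn, the demands can be written in Horn form.*

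**Proof:** To satisfy $X_i$, make $g_i$ and all private variables true, and $g_{-i}$ false. In a model of any set of demands, we can falsify all other demands by making their private variables false. This gives separation.

A profile with both parts non-empty is equivalent to the conjunction of $g_1$, $g_2$, its private variables and its contents. Finally, adding $\neg g_{-i}$ to a Horn clause leaves it Horn. ¶

In particular, the best replies to a non-empty set with consistent contents can be calculated from the contents alone. We say that a partial assignment *passes* $\theta$ if it extends to a model of $\theta$.

**Theorem 4** *Deciding whether a finite game has a fair fixed point is $\Sigma_3^P$-complete. For every fixed $\varepsilon\in(0,1)$, it is $\Sigma_3^P$-hard to distinguish between the following cases:*

1. *some fair fixed point gives each player at least a $1-\varepsilon$ fraction of her demands;*
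2. *every fixed point gives one of the players no demand at all.*

*Hardness holds even if no level has more than two demands and player 2 has only one tied pair. For Horn demands, the same statements hold with $\Sigma_2^P$ in place of $\Sigma_3^P$.*

**Proof:** *Membership proof.* Guess $(S_1,S_2)$. Fairness can be checked with polynomially many consistency tests. By (2), the profile is a fixed point exactly when, for all $w$,

$$w\models S_1\cup S_2\iff\text{for some }i,\ \ w\models S_{-i}\text{ and }X_i(w)\in X_i\Downarrow S_{-i}.$$

For a given $w$, condition (R) decides this with polynomially many consistency tests. Hence the problem is in $\Sigma_3^P$. For Horn demands the tests take polynomial time, which gives $\Sigma_2^P$.

*Hardness proof.* Consider $\exists x_1\dots x_a\forall y_1\dots y_b\exists z\,\theta$ with $a,b\ge1$. Let $r,s$ be new variables and $L=\lceil(a+2b+2)/\varepsilon\rceil$. Each player's list begins with $L$ singleton levels of content $\top$, called the *padding*. The lists continue as follows:

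$$\begin{aligned}\text{player 1:}\quad&\neg x_1\succ\dots\succ\neg x_a\succ\{y_1,\neg y_1\}\succ\dots\succ\{y_b,\neg y_b\}\succ r\wedge\theta,\\ \text{player 2:}\quad&x_1\succ\dots\succ x_a\succ\{\neg r\wedge s,\ \neg r\wedge\neg s\}.\end{aligned}$$

In the guarded game, $C=\emptyset$ and the core is the padding. The padding makes up at least a $1-\varepsilon$ fraction of each player's demands.

Suppose that $(S_1,S_2)$ is a fixed point with both parts non-empty. Let $\alpha$ make $x_j$ true exactly when $x_j\in S_2$. Player 1 has one best reply to $S_2$ for each assignment $\beta$ to $y$. It consists of the padding, the $\neg x_j$ true under $\alpha$, the literals of $\beta$, and also $r\wedge\theta$ if this is consistent with the preceding entries and $S_2$.

There are at least two such replies, so (F3) must hold for player 2. If $r\wedge\theta\notin S_1$, the contents of $S_1$ mention neither $r$ nor $s$, and player 2 has two best replies. Hence $r\wedge\theta\in S_1$. By (F1), it lies in every best reply of player 1. Thus $(\alpha,\beta)$ passes $\theta$ for every $\beta$, and the quantified formula is true. A false formula therefore yields case 2.

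Conversely, let $\alpha$ witness the truth of the formula. Let $S_2$ consist of the padding and the $x_j$ true under $\alpha$. Let $S_1$ consist of the padding, the $\neg x_j$ true under $\alpha$, and $r\wedge\theta$. By the description above, every best reply to $S_2$ contains $S_1$. Every demand of player 2 outside $S_2$ contradicts $S_1$, so $S_2$ is his unique best reply. By Lemma 2 the profile is a fixed point, and case 1 holds.

*The Horn case.* Start from $\exists x\forall y\,\sigma$ with $\sigma$ in disjunctive normal form. Introduce a variable $v_\ell$ for each literal $\ell$ over $x,y$, and a variable $u_T$ for each term $T$ of $\sigma$. Write $\bar\ell$ for the complement of $\ell$. Replace each literal content $\ell$ by $v_\ell\wedge\neg v_{\bar\ell}$, and use

$$\theta=\bigwedge_T\bigwedge_{\ell\in T}(v_{\bar\ell}\to u_T)\ \wedge\ \bigvee_T\neg u_T.$$

All contents are now Horn. A set of literal contents is still consistent exactly when it has no complementary pair. A complete assignment fixes all the $v_\ell$. It passes $\theta$ exactly when some term has no false literal, that is, when it satisfies $\sigma$. The argument above now applies unchanged. ¶

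By Theorem 2 and Corollary 2, player 2's single tie cannot be dispensed with.

Theorem 4 also limits solutions that aim for a fixed point only when a fair one exists.

**Corollary 3** *Unless $\Sigma_3^P=\Delta_3^P$, no polynomial-time algorithm with a $\Sigma_2^P$ oracle returns a fixed point with both parts non-empty on every finite game that has a fair fixed point.*

**Proof:** One further oracle call checks whether the output is a fixed point. Such an algorithm would therefore distinguish the two cases of Theorem 4. ¶

We turn to the solution $F$ itself.

**Theorem 5** *Given a finite game $G$ and a profile $(S_1,S_2)$, deciding whether $F(G)=(S_1,S_2)$ is $D_2^P$-complete. For Horn demands it is DP-complete. Both lower bounds hold even if neither player has ties.*

**Proof:** *Membership proof.* By (R), a best deal can be recognized with polynomially many consistency tests. The inclusions $S_i\subseteq F_i(G)$ say that every best deal contains $(S_1,S_2)$, which is a $\Pi_2^P$ condition. The reverse inclusions are certified by guessing, for each $i$ and each $\varphi\in X_i\setminus S_i$, a best deal with $\varphi\notin D_i$. This is a $\Sigma_2^P$ condition. For Horn demands, the two conditions are in coNP and NP.

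*Hardness proof.* Deciding whether $\forall y\exists z\,\theta$ is true and $\forall y\exists z'\,\theta'$ is false is $D_2^P$-complete. By renaming and adding unused variables, we may assume that $\theta$ and $\theta'$ share only $y=y_1,\dots,y_b$, where $b\ge1$. Let $G$ be the guarded game of the lists

$$\top\succ y_1\succ\dots\succ y_b\succ\theta\succ\theta',\qquad\top\succ\neg y_1\succ\dots\succ\neg y_b.$$

Its core consists of the two top demands.

Given a best deal $(D_1,D_2)$, let $\beta$ make $y_j$ false exactly when $\neg y_j\in D_2$. Then $D_1$ contains $\top$ and precisely those $y_j$ that are true under $\beta$. These entries and $D_2$ fix all of $y$. Hence $\theta\in D_1$ exactly when $\beta$ passes $\theta$, and $\theta'\in D_1$ exactly when $\beta$ passes $\theta'$.

Conversely, the profile obtained in this way from any $\beta$ is a best deal. Indeed, $D_1$ is the best reply to $D_2$, and every demand omitted by player 2 contradicts $D_1$.

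Intersecting over all $\beta$ removes the demands $y_j$ and $\neg y_j$. It retains $\theta$ exactly when the first quantified formula is true, and $\theta'$ exactly when the second is. So $F(G)=(\{\top,\theta\},\{\top\})$ if and only if the first is true and the second is false.

For Horn demands, start from $\forall y\,\sigma$ and $\forall y\,\sigma'$ and use the translation in the proof of Theorem 4, with disjoint variables $u_T$ for the two formulas. ¶

Without ties, revision has a unique best reply, which is found with $|X|$ consistency tests. Inference from it is then in $\Delta_2^P$, and in P when all sentences involved are Horn. The hardness in Theorem 5 thus comes from the interaction of the two players.

Finally, a guarantee against all opponents can be checked lower in the hierarchy than existence against a given opponent.

**Theorem 6** *Deciding whether a finite demand set is articulate is coNP-complete.*

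**Proof:** *Membership proof.* Suppose that $Y$ is consistent with $X^1$, that $w\models K_X(Y)\cup Y$, and that $X(w)$ is not a best reply. Best replies depend only on the restrictions of the models of $Y$ to the variables of $X$. So we may assume that no other variables occur.

Since (R) fails, there are $\varphi\in X\setminus X(w)$ and a model $w^*$ of $\{\psi\in X(w):\psi\succeq\varphi\}\cup\{\varphi\}\cup Y$. Each $\chi\in X\setminus X(w)$ lies outside $K_X(Y)$, so some model $w_\chi$ of $X\otimes Y$ falsifies it.

Let $Y'$ have exactly the models $w$, $w^*$ and the $w_\chi$. It is consistent with $X^1$ because $w\models X^1$. By Lemma 1(3), each $X(w_\chi)$ is a best reply to $Y'$, so $w\models K_X(Y')$. Because of $w^*$, the set $X(w)$ is not a best reply to $Y'$.

Hence some violating input has at most $|X|+2$ models. Given the list of these models, (R) and (2) verify the violation in polynomial time.

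*Hardness proof.* Given $\theta$, take new variables $t,p,q$. Let $X^1=\{t\}$ and $X^2=\{p,\ p\leftrightarrow\neg(q\wedge\theta)\}$. This set is consistent and satisfies LC.

If $\theta$ is unsatisfiable, the two tied demands are equivalent. Best replies are then unique, so $X$ is articulate. If $\theta$ is satisfiable, the three demands are independent, and $X$ is not articulate by Corollary 2. ¶

## 6. Related Work

The fixed-point condition originates with Zhang et al. (2004). It was established for a logic-based solution under logical closure by Zhang (2008) and by Zhang and Zhang (2008). Those results concern one particular solution, whereas Theorems 1, 2 and 4 range over all profiles and so constrain every solution. Zhang (2010) later axiomatized a different solution, based on simultaneous concessions, by axioms that do not include the fixed-point condition. The form of Theorem 2, in which any violation of a condition on one agent is completed to an instance without an equilibrium, is familiar from the work of Gul and Stacchetti (1999) on gross substitutes.

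Bases closed under disjunction were studied by Hansson (1993). Nebel (1994) compared how concisely different revision schemes encode preferences. Cadoli, Donini, Liberatore and Schaerf (1999, 2000) bounded the space needed to represent a revised knowledge base, assuming that the polynomial hierarchy does not collapse. Theorem 3 concerns a different quantity, the size of one base on which WIDTIO reproduces a given revision function for all inputs consistent with the top level. Its bounds are unconditional.

For an earlier solution, Zhang and Zhang (2006) showed that deal checking is DP-complete and that inference from the agreement is $\Pi_2^P$-hard. For $F$, the previous bounds are Theorems 9 and 10 of their 2008 paper. Our reductions use two established devices. Encoding assignments as maximal consistent choices among complementary sentences is standard in the complexity of revision (Eiter & Gottlob, 1992; Nebel, 1992). Giving each formula a private variable to prevent redundancy appears in the work of Liberatore (2005), who also proved that membership in some irredundant equivalent subset is $\Sigma_2^P$-complete.

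Deals resemble the Pareto-optimal repairs of Staworko, Chomicki and Marcinkowski (2012). Bienvenu and Bourgaux (2020) showed that reasoning from the intersection of such repairs is coNP-complete in data complexity for common DL-Lite dialects. This parallels the coNP half of our Horn bound in Theorem 5.

## 7. Conclusion

The closure assumption in the fixed-point theorem cannot be removed by choosing a different solution, because there are finite games whose only fixed points are dictatorial. For a player with a non-tautological top level, a fair fixed point is guaranteed against every opponent exactly when her demands can express the results of her own revisions that preserve that level. Acquiring this ability without changing her top level or revision function can take exponentially many demands. For a given finite game, existence of a fair fixed point is $\Sigma_3^P$-complete, while recognition of the original solution is $D_2^P$-complete.

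Two questions remain. For reformulations of $B_n$ with arbitrarily many levels, our bounds differ by a factor of order $\sqrt n$. Also, we have not addressed Zhang and Zhang's request for an axiomatic characterization of $F$. Theorem 1 shows that, on finite games, the fixed-point condition cannot be among the axioms of $F$ or of any other fair solution.
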